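# Unit Vector Games from Nested Zigzags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Savani and von Stengel (2016) described $m\times 3m$ unit vector games in which every Lemke–Howson path has $\Omega(1.246^m)$ steps, and in which testing supports of size $m$ in random order takes about $3.897^m/\sqrt m$ trials on average. We raise the two bases to $\sqrt7\approx2.646$ and $6.75$; the second is the largest possible. More generally, for all $n\ge m\ge3$ we construct a nondegenerate $m\times n$ unit vector game, with a unique equilibrium and polynomially bounded integer payoffs, in which every Lemke–Howson path has at least $(2\lfloor n/m\rfloor+1)^{\lfloor m/2\rfloor}/(24m)$ steps. This is optimal among nondegenerate bimatrix games up to a factor $2^{O(m)}$, and thus up to a constant for fixed $m$. Depth-first support search with linear programming pruning and randomly ordered branches also takes expected time exponential in $m$ on these games.

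## 1 Introduction

Two payoff matrices of size $m\times n$, one for each player, specify a bimatrix game. Finding one of its Nash equilibria is PPAD-complete (Chen, Deng, and Teng 2009), and there is evidence that the problem stays hard when the equilibrium is unique (Ghosh, Goldberg, and Hollender 2026). These results do not say how many steps a particular method takes.

Two methods are standard. The algorithm of Lemke and Howson (1964), LH for short, pivots along a path that is determined by the choice of one pure strategy, the "missing label". Support enumeration guesses which pure strategies are played and tests the guess by solving linear equations.

Morris (1994) labeled dual cyclic polytopes so that all their "Lemke paths" are exponentially long, and McLennan and Tourky (2010) turned these polytopes into square games. Savani and von Stengel (2006) used pairs of dual cyclic polytopes to obtain $m\times m$ games whose shortest LH path has about $1.435^m$ steps, as well as non-square games that also resist support enumeration.

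Our starting point is Theorem 11 of Savani and von Stengel (2016), which goes back to Savani (2006). It concerns *unit vector games*, introduced by Balthasar (2009), in which each column of the row player's payoff matrix is a unit vector. Their "triple Morris games" have size $m\times3m$ for even $m$, and $3^{m/2}$ equilibria. In the following comparison, the last two rows give expected numbers of supports tested in random order.

| $m\times3m$ games | triple Morris games | this paper |
|---|---|---|
| number of equilibria | $3^{m/2}$ | $1$ |
| shortest LH path | $\Theta((1+\sqrt2)^{m/4})$ | $\Omega(7^{m/2})$ |
| all supports of size $m$ | $\Theta((6.75/\sqrt3)^m/\sqrt m)$ | $\Theta(6.75^m/\sqrt m)$ |
| supports that use each unit vector once | $\Theta(3^{m/2})$ | $\Theta(3^m)$ |

Our main result, Theorem 9, covers all sizes $n\ge m\ge3$. Together with the upper bounds of Proposition 3, it determines the worst-case length of the shortest LH path in nondegenerate games as $(n/m)^{\lfloor m/2\rfloor}$, up to a factor $2^{O(m)}$. For fixed $m$ this is $\Theta(n^{\lfloor m/2\rfloor})$. The same games attain the exact worst case for enumerating supports of size $m$ in random order, and they have no dominated strategies. They also resist a backtracking search that discards partial supports by linear programming, provided it orders the two branches at each node at random.

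We do not use cyclic polytopes. Ickstadt, Theobald, and von Stengel (2026), who use them to find the asymptotically largest *number* of equilibria for fixed $m$, point out that they require payoffs of high precision. Our payoffs are integers with $O(\log n)$ bits.

Section 2 collects the facts about labeled polytopes and proves the upper bounds. Section 3 gives the construction. It joins about $m/2$ three-dimensional polyhedra along one common coordinate. Each of them forces a Lemke path to move back and forth in that coordinate, and the numbers of these moves multiply.

The multiplication is the effect known from the mountain climbing problem, where climbers must stay at equal height (Whittaker 1966; Goodman, Pach, and Yap 1989). The use of one polygon for every two dimensions follows the long simplex paths of Klee and Minty (1972) and Amenta and Ziegler (1999). Those paths are monotone in a linear function, whereas here one polytope has to produce a long complementary path for every label.

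## 2 Labeled polytopes and their games

Section 2.1 recalls how one labeled polytope describes a unit vector game and its LH paths. Section 2.2 bounds the lengths of these paths from above.

### 2.1 Equilibria and Lemke paths

Let $(A,B)$ be an $m\times n$ game where $A$ and $B^\top$ are nonnegative and have no zero column, and let
$$
P=\{x\in\mathbb R^m\mid x\ge\mathbf 0,\ B^\top x\le\mathbf 1\},\qquad
Q=\{y\in\mathbb R^n\mid Ay\le\mathbf 1,\ y\ge\mathbf 0\}.
\tag{1}
$$
In the order listed, the $m+n$ inequalities of either polytope correspond to the $m$ rows and $n$ columns of the game. A pure strategy is *tight* at a point if its inequality holds there with equality. Up to scaling, the Nash equilibria are the pairs $(x,y)\ne(\mathbf0,\mathbf0)$ in $P\times Q$ such that each pure strategy is tight at $x$ or at $y$.

The game is *nondegenerate* if at most $m$ inequalities are tight at any point of $P$, and at most $n$ at any point of $Q$. An LH path in such a game starts at $(\mathbf0,\mathbf0)$ and waives the equilibrium condition for one pure strategy. Its steps are edges of $P$ and of $Q$, taken alternately.

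A *labeled polytope* is a nonempty bounded subset of $\mathbb R^m$ given by $m+n$ linear inequalities, each carrying one of $m$ labels. A point has the labels of its tight inequalities, and it is *completely labeled* if it has all $m$ labels. The polytope is *nondegenerate* if no point has more than $m$ tight inequalities.

In the nondegenerate case, fix a completely labeled vertex and one label, called *missing*. The edges that have all the other labels lead from this vertex along a unique path to another completely labeled vertex. This is the *Lemke path* for that label.

In a unit vector game, column $j$ of $A$ is a unit vector $e_{\ell(j)}$. Then $Q$ is a product of simplices, so nondegeneracy depends on $P$ alone. We label $P$ by giving $x_i\ge0$ the label $i$ and $(B^\top x)_j\le1$ the label $\ell(j)$.

**Proposition 1** (Savani and von Stengel 2016, Proposition 1, Theorem 5, and their proofs). *In a nondegenerate unit vector game, the Nash equilibria $(x,y)$ correspond one-to-one to the completely labeled vertices $x\neq\mathbf0$ of $P$, where $y$ is the indicator vector of the columns tight at $x$. The LH path for row $i$, or for column $j$, projects to the Lemke path on $P$ from $\mathbf0$ with missing label $i$, or $\ell(j)$, respectively.*

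Call two labeled polytopes *equivalent* if a label-preserving bijection between their inequalities identifies the sets of tight inequalities that occur at their points. Equivalent polytopes have the same faces and Lemke paths. The next fact is standard (compare von Stengel 1999). We include the proof because Section 3.4 refers to it.

**Proposition 2.** *A nondegenerate labeled polytope with a completely labeled vertex $v$ is equivalent to the polytope $P$ of a nondegenerate unit vector game, with $v$ corresponding to $\mathbf0$.*

*Proof.* Use the slacks of the $m$ inequalities tight at $v$ as coordinates $x$, and divide each other inequality by its positive slack at $v$. This gives the form of $P$ in (1), except that $B$ may have negative entries.

Add a constant $\mu>0$ to all entries of $B$ so that they become positive, and call the resulting polytope $P'$. The map $x\mapsto x/(1+\mu\mathbf1^\top x)$ sends $P$ injectively into $P'$ and preserves the tight inequalities. It is onto if every $x'\in P'$ satisfies $\mu\mathbf1^\top x'<1$. If this failed, then $x'\ne\mathbf0$ and $B^\top x'\le\mathbf0$, so $P$ would be unbounded. ∎

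### 2.2 Upper bounds on path lengths

From now on, $d=\lfloor m/2\rfloor$. Part (b) below adapts to labeled polytopes the proof by Seidel (1995) of the asymptotic upper bound theorem.

**Proposition 3.** *Consider a nondegenerate $m\times n$ game with $m\ge2$.*

*(a) Every LH path has at most $4\binom{n+d}{d}$ steps.*

*(b) If it is a unit vector game, then some LH path has at most $5(4+4n/m)^d$ steps.*

*Proof.* An LH path with $L$ steps in $P$ has at most $2L+1$ steps in total. It never returns to a vertex of $P$ that it has left (Savani and von Stengel 2016, Proposition 4). By the upper bound theorem (McMullen 1970), $P$ has at most $2\binom{n+d}d$ vertices. This proves (a).

For (b), let $\kappa=1+n/m$, the average number of inequalities per label. Fix a linear function that is not constant on any edge of $P$. Each of the $m$ edges at a vertex $v$ leaves one facet. At most $d$ of these edges descend, or at most $d$ ascend. In the first case, let $F$ be the set of facets left by the descending edges. Then $v$ is the unique minimum on the intersection of the facets in $F$. The second case is symmetric. So $v$ is determined by a set $F$ of at most $d$ of its facets and a choice between minimum and maximum.

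A vertex on a Lemke path has at least $m-1$ different labels. If $|F|=j\ge1$, then $F$ therefore consists of $j-1$ facets with distinct labels and one more facet. By Maclaurin's inequality there are at most $\binom m{j-1}\kappa^{j-1}\cdot m\kappa$ such sets. Since $\sum_{j=1}^{d}\binom m{j-1}\le2^{m-1}-1$, all Lemke paths together have at most
$$
2\bigl(1+m\kappa^d(2^{m-1}-1)\bigr)\le m2^m\kappa^d
$$
vertices.

An interior vertex of a Lemke path lacks exactly the missing label, so the $m$ paths from $\mathbf0$ share no interior vertex. One of them has at most $2^m\kappa^d+1$ edges. By Proposition 1, the corresponding LH path has at most $2^{m+1}\kappa^d+3\le5(4\kappa)^d$ steps. ∎

## 3 Hard-to-solve games of every shape

Section 3.1 describes a three-dimensional building block. In Section 3.2 we join copies of it to form a polytope with long Lemke paths. Section 3.3 treats support search with pruning. In Section 3.4 we make the payoffs small integers and state the main theorem.

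Throughout, $n\ge m\ge3$ and
$$
k=\lfloor n/m\rfloor,\qquad r=\lfloor(m-1)/2\rfloor .
$$
Let $q$ be the largest positive odd integer not exceeding $(2k+1)/(4r)$, or $q=0$ if there is none, and let $p=k+1-q$. Then
$$
2p-1\ge(2k+1)\Bigl(1-\frac1{2r}\Bigr),\qquad
p\ge(k+1)\Bigl(1-\frac1{2r}\Bigr),\qquad
\max\{q,1\}\ge\frac{2k+1}{12r}.
\tag{2}
$$
In particular $p\ge2$ and $2p-1\ge q$. For $n=3m$ and $m\ge5$ we simply have $q=0$ and $p=4$. Positive values of $q$ are needed to get the right exponent when $n$ is much larger than $m$.

### 3.1 Zigzags in dimension three

Let $0<h<2n$. For the integers $j$ with $1-q\le j\le2p+q$, consider the $2k+2$ inequalities
$$
z\ge(2j-2p-1)\,t-\theta_j(s),\qquad
\theta_j(s)=2hj^2-(-1)^js+12n\bigl(|j-1|+|j-2p|\bigr)
\tag{3}
$$
in the variables $s,t,z$. We give them labels $a,b,c$ as follows:

- an odd index $j$ has label $a$ if $j\le2p$, and label $c$ otherwise;
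- an even index $j$ has label $b$ if $j\ge1$, and label $c$ otherwise.

So $a$ and $b$ alternate on the *block* of indices $[1,2p]$. If $q>0$, then $a$ and $c$ alternate on the block $[1-q,1]$, and $b$ and $c$ alternate on the block $[2p,2p+q]$. In that case the first and last index both have label $c$.

An index is *movable* if it is not one of $1-q,\ 1,\ 2p,\ 2p+q$. The two neighbors of a movable index have the same label.

For fixed $s$, the system (3) defines an unbounded polygon in the $(t,z)$-plane. The following table shows the labels of its sides for $p=q=3$. A dot marks a line that misses the polygon.

| $j$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $9$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $h<s\le 6n$ | $c$ | · | $c$ | $a$ | $b$ | · | $b$ | · | $b$ | · | $b$ | $c$ |
| $-h<s<h$ | $c$ | $a$ | $c$ | $a$ | $b$ | $a$ | $b$ | $a$ | $b$ | $c$ | $b$ | $c$ |
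| $-6n\le s<-h$ | $c$ | $a$ | · | $a$ | · | $a$ | · | $a$ | $b$ | $c$ | · | $c$ |

The labels $a$ and $b$ meet at five corners in the middle row and at only one corner in each outer row. To describe how these corners connect, define a *zigzag* with $\nu$ segments, for odd $\nu$, as a simple polygonal arc from $s=-6n$ to $s=6n$ whose $\nu-1$ turning points lie at $s=h,-h,h,\ldots,-h$, in this order.

**Proposition 4.** *Consider the solutions of (3) with $|s|\le6n$, and let $E_j$ be the set of those where inequalities $j$ and $j+1$ are tight.*

*(a) At most two inequalities are tight at any point, except that three may be tight if $|s|=h$. The indices of tight inequalities differ by at most two. No point has all three labels.*

*(b) If an inequality other than the first or last is tight at a point, then that point is a corner of its polygon or lies on a side between two corners.*

*(c) The points with labels $a$ and $b$ form a zigzag with the $2p-1$ segments $E_{2p-1},\ldots,E_1$, in this order. If $q>0$, then the points with labels $a$ and $c$ form a zigzag with $q$ segments, and so do the points with labels $b$ and $c$. Every $E_j$ is a segment of one of these zigzags.*

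*Proof.* Fix $s$. The sides of the polygon correspond, in order, to the vertices of the lower convex hull of the points $(j,\theta_j(s))$. For an index $j$ other than the first or last, the second difference is
$$
\lambda_j=\theta_{j-1}-2\theta_j+\theta_{j+1}
=4\bigl(h+(-1)^js\bigr)+
\begin{cases}24n&\text{if }j\in\{1,2p\},\\0&\text{otherwise.}\end{cases}
$$
Call $j$ *hidden* if $\lambda_j\le0$. The hidden indices are the odd movable ones if $s\ge h$, and the even movable ones if $s\le-h$. There are none if $|s|<h$.

Delete the points with hidden indices, no two of which are adjacent. At a remaining interior index $j$, the slope of the chain of remaining points increases by $\lambda_j+\frac12\sum\lambda_{j'}$, where the sum is over the hidden neighbors $j'$ of $j$. If there is no such neighbor, this is $\lambda_j>0$. Otherwise it is at least $4(h+|s|)+4(h-|s|)>0$.

The remaining chain is therefore strictly convex, and the deleted points lie on or above it. So the sides of the polygon are given by the indices that are not hidden. A hidden inequality $j$ is tight only if $\lambda_j=0$, and then only at the corner of sides $j-1$ and $j+1$. This proves (b).

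It also shows that a set of two or more tight indices has one of three forms:

- $\{j,j+1\}$;
- $\{j-1,j+1\}$ with $j$ movable;
- $\{j-1,j,j+1\}$ with $j$ movable and $s=-(-1)^jh$.

Since the neighbors of a movable index have equal labels, (a) follows.

For the same reason, the points with two different labels are exactly those in the sets $E_j$, and their labels are those of the block that contains $j$ and $j+1$. Each $E_j$ is a line segment parametrized by $s$. Its range is $[-6n,6n]$, restricted by $s\le h$ if the odd one of $j,j+1$ is movable, and by $s\ge-h$ if the even one is movable. For movable $j$, the segments $E_{j-1}$ and $E_j$ share their endpoint at $s=-(-1)^jh$. No other segments meet. Each block has an odd number of segments, and its movable indices are exactly its interior ones. Its segments therefore form a zigzag. Finally, $E_1$ has range $[-h,6n]$, which gives the order stated in (c). ∎

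### 3.2 Nested zigzags and their Lemke paths

For $1\le i\le r$, let *level $i$* be the system (3) in the variables $s,t_i,z_i$, with
$$
h=h_i=n+i
$$
and labels $a_i,b_i,c$. The variable $s$ and the label $c$ are common to all levels.

If $m$ is even, we add a variable $w$ and the constraint
$$
w\ge\varphi(s)=\sum_{j=1}^k|s+j|.
\tag{4}
$$
It stands for $k+1$ linear inequalities, one for each linear piece of $\varphi$, which all get a new label $c'$. If $m$ is odd, we omit (4) and read $w$ and $\varphi$ as zero. In both cases there are $m$ variables and $m$ labels.

Any two of the lines in (3) meet at a point whose $z$-coordinate is an affine function of $s$. Consider these functions for all levels, together with the linear pieces of $\varphi$. Choose an integer $M$ such that their slopes, and their values on $[-6n,6n]$, are less than $M/m$ in absolute value. Because $\theta_j(s)=O(n^3)$ on that interval, we can take $M=O(n^5)$.

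Let $f=n-(m-1)k$, so that $k\le f<n$. The last constraint, called the *cap*, is
$$
w+\sum_{i=1}^rz_i+M\psi(s)\le4nfM,\qquad \psi(s)=\sum_{j=1}^f|s-j|.
\tag{5}
$$
It stands for $f+1$ linear inequalities, all with label $c$.

Let $\Pi\subset\mathbb R^m$ be defined by the $r$ levels, (4), and (5). The number of inequalities is $(m-1)(k+1)+f+1=m+n$. Since $\psi(s)\le f(|s|+n)$, we have:
$$
\text{if } |s|\le2n,\ \ w=\varphi(s),\ \text{ and } |z_i|<M/m \text{ for all } i,\ \text{ then (5) holds strictly.}
\tag{6}
$$
The condition on $z_i$ holds whenever level $i$ is at a corner of its polygon or between two corners.

**Proposition 5.** *$\Pi$ is a nondegenerate labeled polytope, and each of its inequalities defines a facet. It has exactly two completely labeled vertices, $v^-$ with $s<-2n$ and $v^+$ with $s>2n$. No inequality is tight at both.*

*Proof.* Adding inequalities $p$ and $p+1$ of level $i$ gives $2z_i\ge-\theta_p(s)-\theta_{p+1}(s)$. The right side does not depend on $s$, so $z_i>-M/m$ for every $s$. Also $w\ge0$ and $\psi(s)\ge f(|s|-n)$. Hence (5) fails for $|s|\ge6n$, and Proposition 4 applies to all points of $\Pi$. Moreover, (5) bounds $w$ and the $z_i$ from above, and inequalities $p$ and $p+1$ then bound $t_i$. So $\Pi$ is bounded.

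For $|s|\le n$, put each level at any corner of its polygon and let $w=\varphi(s)$. By (6) this is a point of $\Pi$, and raising $z_1$ from there makes the cap tight. Thus every inequality is tight somewhere in $\Pi$.

Group the inequalities into the levels, (4) if present, and (5). Give each level a *quota* of two and each other group a quota of one. The quotas add up to $m$. The number of tight inequalities in a group can exceed its quota only by one, and only at the following values of $s$:

- $s=\pm h_i$ for level $i$;
- $s\in\{-1,\ldots,-k\}$ for (4);
- $s\in\{1,\ldots,f\}$ for (5).

These values are distinct and lie in $[-2n,2n]$. A point with more than $m$ tight inequalities would therefore have $|s|\le2n$ and meet every quota, which contradicts (6). So $\Pi$ is nondegenerate. In a nondegenerate polytope, an inequality that is tight somewhere defines a facet.

At a completely labeled point, every level $i$ has the labels $a_i$ and $b_i$, and hence not the label $c$. So the cap is tight. Also $w=\varphi(s)$, and (6) gives $|s|>2n$.

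For $2n\le s\le6n$, Proposition 4(c) puts every level on its segment $E_1$, so all variables are affine functions of $s$. The left side of (5) then has slope greater than $fM-M\ge0$. It is below the right side at $s=2n$ and above it at $s=6n$. This gives exactly one completely labeled point $v^+$. Likewise there is exactly one such point $v^-$ with $s<-2n$, where every level is on $E_{2p-1}$.

The index sets $\{1,2\}$ and $\{2p-1,2p\}$ are disjoint because $p\ge2$. In (4) and (5), the first linear pieces are tight at $v^-$ and the last ones at $v^+$. ∎

Every Lemke path from $v^-$ must therefore end at $v^+$. This allows us to bound its length without tracing its pivots.

**Proposition 6.** *Every Lemke path on $\Pi$ from $v^-$ has at least $(2p-1)^{r-1}\max\{q,1\}$ edges. If $m$ is even, it has at least $k+1$ times that many.*

*Proof.* Say that level $i$ is *confined* with $\nu_i$ segments if $(s,t_i,z_i)$ stays on one fixed zigzag with $\nu_i$ segments at all points of the path with $|s|\le2n$.

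If neither $a_i$ nor $b_i$ is missing, then level $i$ is confined with $2p-1$ segments, and it never supplies the label $c$.

Suppose that $a_i$ is missing and $q>0$. Level $i$ still has the label $b_i$, which is not the label of its first or last inequality. By Proposition 4(b) and (6), the cap is not tight while $|s|\le2n$. The label $c$ must then come from level $i$ itself, so this level is confined with $q$ segments. The same holds if $b_i$ is missing.

Since $2p-1\ge q$, in every case the product of the numbers $\nu_i$ over the confined levels is at least $(2p-1)^{r-1}\max\{q,1\}$.

An *$h$-crossing* is a piece of the path that joins $s=-h$ and $s=h$, in either direction, with $|s|<h$ in between. Different $h$-crossings have disjoint interiors. By Proposition 5, the path contains a $2n$-crossing.

Let level $i$ be confined, and consider an $h$-crossing with $h_i<h\le2n$. During this crossing, $(s,t_i,z_i)$ moves continuously along the zigzag between its only point with $s=-h$ and its only point with $s=h$. Between these two points the zigzag has $\nu_i$ disjoint open pieces where $|s|<h_i$, one on each segment. Because the zigzag is a simple arc, each piece must be traversed from one end to the other. So the $h$-crossing contains at least $\nu_i$ different $h_i$-crossings.

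Apply this to the confined levels in decreasing order of $i$. The path then contains at least $\prod\nu_i$ different $h_1$-crossings. Since $s$ is affine on an edge, no edge meets the interiors of two of them. This proves the first claim.

Now let $m$ be even. If $c'$ is not missing, then (4) is tight along the whole path. If $c'$ is missing, then no level supplies $c$, so (5) is tight along the whole path. All breakpoints of $\varphi$ and $\psi$ lie in $(-h_1,h_1)$. Hence, during each $h_1$-crossing, at least $k+1$ inequalities take turns as the only tight one of the group in question. The tight set is constant on the relative interior of an edge, so each crossing meets at least $k+1$ edges. ∎

### 3.3 Support search with pruning

Support enumeration can be improved by making its guesses one at a time and abandoning a partial guess as soon as it is infeasible. Audet, Hansen, Jaumard, and Savard (2001) enumerate equilibria in this way. We use the following model, which we call *pruned search*.

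A node of the search tree is a pair $(S,T)$ of disjoint sets of pure strategies, and the root is $(\emptyset,\emptyset)$. The node is *pruned* unless there are a nonzero $x\in P$ at which all of $S$ is tight and a nonzero $y\in Q$ at which all of $T$ is tight. Two linear programs decide this. An unpruned node where $S\cup T$ contains every pure strategy yields an equilibrium, and the search stops.

At any other unpruned node, a *branching rule* selects a strategy $e\notin S\cup T$. The rule may depend in any way on the game and on the search so far. The children $(S\cup\{e\},T)$ and $(S,T\cup\{e\})$ are then searched depth first, in an order given by a fresh toss of a fair coin. This combination of a free choice of variable with a random choice of value is taken from the "drunk" satisfiability algorithms of Alekhnovich, Hirsch, and Itsykson (2005).

**Proposition 7.** *Consider a unit vector game whose polytope $P$ is equivalent to $\Pi$, with $\mathbf0$ corresponding to $v^-$. For every branching rule and every integer $u$ with $1\le u\le r$, pruned search visits at least $p^{r-u}$ nodes with probability at least $1-2^{-u}$.*

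*Proof.* Identify the pure strategies with the inequalities of $\Pi$. For $(j_1,\ldots,j_r)\in\{1,\ldots,p\}^r$, form the set that consists of inequalities $2j_i-1$ and $2j_i$ of each level $i$, the last piece of (5), and the last piece of (4) if $m$ is even. Call such a set a *candidate*. It contains exactly one inequality of each label. The candidate $C^+$ for $(1,\ldots,1)$ is the tight set of $v^+$.

A node $(S,T)$ *admits* a candidate $C$ if $S\subseteq C$ and $T\cap C=\emptyset$. If such a node has children, exactly one of them admits $C$.

We claim that a node that admits $C$ is not pruned if $S$ contains no inequality of some level $i$.

- For $P$, take $s=n$, put each level at the corner given by $C$, and let $w=\varphi(n)$. This point lies in $\Pi$ by (6). Raise $z_i$ until the cap is tight. The result differs from $v^-$, and all of $S$ is tight there.
- For $Q$, let $y$ be the indicator vector of the columns in $C$. It lies in $Q$, and it is nonzero because the last piece of (5) is a column. Every column outside $C$ is tight at $y$. Every row outside $C$ is also tight at $y$, because $C$ contains a column with the label of that row.

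This proves the claim. At a leaf that admits $C$, the set $S$ therefore contains an inequality of every level, and these inequalities determine $C$. So a completely searched subtree has at least as many leaves as its root admits candidates.

By Propositions 1 and 5 and nondegeneracy, the search can stop only at the node where $S=C^+$ and $T$ is its complement. Consider the nodes on the way from the root to that node. Call one of them *critical* if it is the first on this way to branch on an index in $[1,2p]$ of some level. There are $r$ critical nodes.

Suppose the $u$th critical node branches on index $e$ of level $i$, and consider its child that does not admit $C^+$. Put $j_i=2$ if $e\le2$, and $j_i=\lceil e/2\rceil$ otherwise. That child admits every candidate that has this entry $j_i$ and has entry $1$ at the levels of the earlier critical nodes. There are $p^{r-u}$ such candidates. If the child is entered first, its subtree is searched completely, because it contains no equilibrium.

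Thus the search visits fewer than $p^{r-u}$ nodes only if the coin selects the child that admits $C^+$ at each of the first $u$ critical nodes. This has probability $2^{-u}$. ∎

### 3.4 Zigzag games

It remains to control the payoffs. Call a number *small* if its absolute value is at most $n^{O(1)}$, where the constant in the exponent is independent of $m$ and $n$. A matrix is small if its entries are.

**Proposition 8.** *There is a unit vector game with small nonnegative integer payoffs whose polytope $P$ is equivalent to $\Pi$, with $\mathbf0$ corresponding to $v^-$.*

*Proof.* The inequalities of $\Pi$ have small integer coefficients. Let $G$ be the $m\times m$ coefficient matrix of those that are tight at some vertex. In the terms of the proof of Proposition 5, at most one group exceeds its quota there, and only by one. So all levels but at most one have at least two tight inequalities.

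Select two tight inequalities from each such level. Their indices differ by one or two, so their coefficients of $t_i,z_i$ form a matrix with determinant $\pm2$ or $\pm4$. After reordering rows and columns,
$$
G=\begin{pmatrix}D&U\\V&W\end{pmatrix},
$$
where $D$ is block diagonal, $4D^{-1}$ is a small integer matrix, and $W$ has order at most four.

Let $Z=W-VD^{-1}U$. Then $4Z$ is a small nonsingular integer matrix of order at most four, so $\Delta=16\,|\det(4Z)|$ is a small positive integer. By the formula for the inverse of a block matrix, $\Delta G^{-1}$ is a small integer matrix. Hence the vertex has small coordinates, and each of its nonzero slacks is at least $1/\Delta$.

Now pass to the system $x\ge\mathbf0$, $B^\top x\le\mathbf1$ as in the first step of the proof of Proposition 2. The change of coordinates and its inverse are small, and so are the positive slacks at $v^-$ and their reciprocals. Thus $B$ is small. At every vertex of the new system, so are the coordinates, the inverse of the matrix of tight inequalities, and the reciprocals of the nonzero slacks.

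Consequently there is an absolute integer constant $\gamma$ with the following property. If the entries of $B$ change by at most $n^{-\gamma}$, then the $m$ equations of each vertex still have a unique solution, and it satisfies all other inequalities strictly. Every vertex thus persists with the same tight set, and so do its $m$ neighbors. The graph of a pointed polyhedron is connected, so the perturbed polyhedron has no further vertices and no unbounded edges. It is therefore equivalent to $\Pi$.

Round the entries of $B$ to multiples of $n^{-\gamma}$ and multiply them by $n^\gamma$, which only rescales $x$. Then add a small integer to all entries to make them positive, as in Proposition 2. ∎

We call the game of Proposition 8 the $m\times n$ *zigzag game*.

**Theorem 9.** *Let $n\ge m\ge3$, $k=\lfloor n/m\rfloor$, and $r=\lfloor(m-1)/2\rfloor$. The $m\times n$ zigzag game is a nondegenerate unit vector game with nonnegative integer payoffs of size $n^{O(1)}$ and no dominated pure strategy. It has exactly one Nash equilibrium, in which both supports have size $m$. Moreover:*

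*(a) For each of the $m+n$ missing labels, the Lemke–Howson algorithm takes at least*
$$
\frac{(2k+1)^{\lfloor m/2\rfloor}}{24\,m}
$$
*steps.*

*(b) Testing the pairs of supports of size $m$ in uniformly random order takes $\frac12\bigl(\binom nm+1\bigr)$ tests in expectation. This is the maximum over all $m\times n$ games that have an equilibrium with supports of that size.*

*(c) Pruned search, with any branching rule and randomly ordered children, visits at least $\frac14(k+1)^{r-1}$ nodes in expectation.*

*For $n=3m$, these three quantities are $\Omega(7^{m/2})$, $\Theta((27/4)^m/\sqrt m)$, and $\Omega(2^m)$, respectively.*

*Proof.* By Propositions 1, 5, and 8, the game is nondegenerate and its only equilibrium corresponds to $v^+$. The rows are the inequalities tight at $v^-$. None of them is tight at $v^+$, so the equilibrium uses all $m$ rows, and $m$ columns with distinct labels.

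Each row is the unique best response to one of these columns. Each column defines a facet of $P$, so it is the unique best response to some mixed strategy. Hence no pure strategy is dominated, even weakly.

Bernoulli's inequality gives $(1-\frac1{2r})^{r-1}\ge\frac12$. By (2) and Proposition 6, every Lemke path has at least $(2k+1)^r/(24r)$ edges. If $m$ is odd, then $r=\lfloor m/2\rfloor$. If $m$ is even, then $r+1=m/2$ and there is a further factor $k+1\ge(2k+1)/2$. Since $2r\le m$, part (a) follows from Proposition 1.

If $N\ge1$ of the $\binom nm$ pairs of supports belong to equilibria, then the first of them has expected position $\bigl(\binom nm+1\bigr)/(N+1)$ in a random order. Here $N=1$, which proves (b).

Part (c) follows from Proposition 7 with $u=1$, because $p^{r-1}\ge\frac12(k+1)^{r-1}$ by (2).

For $n=3m$ and $m\ge5$ we have $q=0$ and $p=4$. Proposition 6 then gives at least $7^{r-1}$ steps, where $r\ge m/2-1$. The other two estimates follow from (b), by Stirling's formula, and from (c). ∎

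In the $m\times3m$ zigzag game with $m\ge5$, each unit vector occurs three times in $A$. An enumeration in random order that tests only supports containing each unit vector once therefore needs $(3^m+1)/2$ tests in expectation. This is the last entry of the table in Section 1.

We close by comparing the lower and upper bounds. We have $2k+1\ge\frac32\,n/m$, and $\binom{n+d}d\le(11n/m)^d$ because $d\ge m/3$. By Theorem 9(a) and Proposition 3(a), for all $n\ge m\ge3$ the worst-case length of the shortest LH path in a nondegenerate $m\times n$ game lies between
$$
\frac1{24m}\Bigl(\frac{3n}{2m}\Bigr)^{\lfloor m/2\rfloor}
\qquad\text{and}\qquad
4\Bigl(\frac{11n}{m}\Bigr)^{\lfloor m/2\rfloor}.
$$
For fixed $m$ it is $\Theta(n^{\lfloor m/2\rfloor})$, the order of the largest possible number of vertices of $P$. For unit vector games of size $m\times km$, with $k$ fixed and $m$ growing, Theorem 9(a) and Proposition 3(b) place the base of the exponential growth between $\sqrt{2k+1}$ and $\sqrt{4k+4}$. We do not determine its exact value.

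## References

Alekhnovich, M., E. A. Hirsch, and D. Itsykson (2005), "Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas," *Journal of Automated Reasoning* 35, 51–72.

Amenta, N., and G. M. Ziegler (1999), "Deformed products and maximal shadows of polytopes," *Contemporary Mathematics* 223, 57–90.

Audet, C., P. Hansen, B. Jaumard, and G. Savard (2001), "Enumeration of all extreme equilibria of bimatrix games," *SIAM Journal on Scientific Computing* 23, 323–338.

Balthasar, A. V. (2009), *Geometry and Equilibria in Bimatrix Games*, PhD Thesis, London School of Economics.

Chen, X., X. Deng, and S.-H. Teng (2009), "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM* 56, Article 14.

Ghosh, A., P. W. Goldberg, and A. Hollender (2026), "The complexity of computing a unique Nash equilibrium," arXiv:2612.13114.

Goodman, J. E., J. Pach, and C. K. Yap (1989), "Mountain climbing, ladder moving, and the ring-width of a polygon," *American Mathematical Monthly* 96, 494–510.

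Ickstadt, C., T. Theobald, and B. von Stengel (2026), "Equilibrium numbers in non-square bimatrix games," arXiv:2609.24878.

Klee, V., and G. J. Minty (1972), "How good is the simplex algorithm?" O. Shisha, ed., *Inequalities III*, 159–175, New York: Academic Press.

Lemke, C. E., and J. T. Howson, Jr. (1964), "Equilibrium points of bimatrix games," *Journal of the Society for Industrial and Applied Mathematics* 12, 413–423.

McLennan, A., and R. Tourky (2010), "Imitation games and computation," *Games and Economic Behavior* 70, 4–11.

McMullen, P. (1970), "The maximum numbers of faces of a convex polytope," *Mathematika* 17, 179–184.

Morris, W. D., Jr. (1994), "Lemke paths on simple polytopes," *Mathematics of Operations Research* 19, 780–789.

Savani, R. (2006), *Finding Nash Equilibria of Bimatrix Games*, PhD Thesis, London School of Economics.

Savani, R., and B. von Stengel (2006), "Hard-to-solve bimatrix games," *Econometrica* 74, 397–429.

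Savani, R., and B. von Stengel (2016), "Unit vector games," *International Journal of Economic Theory* 12, 7–27; arXiv:1501.02243.

Seidel, R. (1995), "The upper bound theorem for polytopes: an easy proof of its asymptotic version," *Computational Geometry* 5, 115–116.

von Stengel, B. (1999), "New maximal numbers of equilibria in bimatrix games," *Discrete and Computational Geometry* 21, 557–568.

Whittaker, J. V. (1966), "A mountain-climbing problem," *Canadian Journal of Mathematics* 18, 873–882.
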